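# Nested L-tests for high dimensional independence: instance optimality for sparse Gaussian correlation matrices near the identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one test of independence can match, against each individual correlation matrix $R$, the best test designed by someone who knows $R$ up to the labels and signs of the $p$ variables. We propose a nested $L$-test, which selects the largest entries in each row of a sign correlation matrix and then the largest rows. Its level is distribution-free. For Gaussian copulas with well-conditioned $R$, it detects dependence from $O(n^*)$ observations, where $n^*$ solves an explicit equation in the entries of $R$. Conversely, if the graph of $R$ is a union of $t$ forests and the rows of $R-I$ have Euclidean norm at most $1/(64t)$, then the informed test needs at least a constant times $n^*/t^3$ observations. For fixed $t$, the sample complexity of every such matrix is therefore determined and attained up to a constant factor, with no relation assumed between sample size and dimension. When $\|R-I\|\le c(\log p)^{-3/2}$, the factor $t^3$ improves to $t$, which is sharp. No test can match the informed test up to a factor free of $t$.

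## 1 Introduction

Whether many variables are mutually independent is a basic question of multivariate analysis. In high dimensions the main difficulty is that dependence can be arranged in very many ways, and a test built for one arrangement may miss another.

Most available procedures belong to three families. Sum-type tests add all squared correlations (Schott, 2005), and max-type tests use the largest one (Jiang, 2004). Adaptive tests combine the two (Li and Xue, 2015; Feng et al., 2022). Following Ma et al. (2024), Zhao and Ma (2026) interpolated between these extremes with $T_k$, the sum of the $k$ largest squared correlations. They derived null limits for $T_k$ and combined several values of $k$, seeking one test that performs well against a wide range of alternatives. Their evidence on power is numerical.

Existing optimality theory concerns worst cases over prescribed classes. These include Frobenius separation (Cai and Ma, 2013), one large entry (Han et al., 2017), rare and weak entries (Chen et al., 2023), and equal positive correlations on a given shape (Arias-Castro et al., 2015). A minimax test can still be very inefficient against a particular member of its class.

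This paper studies the stronger, pointwise goal. We compare one test with a different oracle for each $R$, namely the best test that knows $R$ apart from the labels and signs of the variables. Benchmarks of this kind come from competitive testing of discrete distributions (Acharya et al., 2011).

First, we construct a nested $L$-test with a finite-sample, distribution-free level, and bound its sample size by an explicit index $n^*$ for every well-conditioned Gaussian copula. Second, we prove a matching lower bound for the oracle when the graph of $R$ is a union of boundedly many forests and the rows of $R-I$ have norm below a fixed constant. This allows trees, planar graphs, bands and hubs of any degree, with entries of arbitrary relative sizes. No logarithmic factor is lost. Third, we show that over arbitrary graphs no test can compete with the oracle up to a constant. Fourth, we show that nesting matters: on a weak star, $T_k$ with fixed or proportional $k$ needs at least of order $\sqrt{p/\log p}$ times as many observations.

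The closest work concerns an arbitrary unweighted graph planted in an Erdős–Rényi graph. At constant edge probability, Yu et al. (2024) showed that star counts are optimal among polynomials of constant degree. Elimelech and Huleihel (2025) located the threshold through the edge count, maximum degree and maximum density, up to factors $p^{\epsilon}$ in the first two. Our results are for weighted graphs in the correlation model, compare with all tests, and are sharp up to constants. Constant-factor rates are known for sparse vectors (Collier et al., 2017) and for a planted submatrix (Knight and Chhor, 2026). Row-wise correlation statistics appear in Hero and Rajaratnam (2012) and Donoho and Jin (2015), and decompositions into forests appear in Ising model testing (Cao et al., 2022). We also use sample splitting as in Wasserman and Roeder (2009), and the second moment method (Ingster and Suslina, 2003).

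Section 2 presents the test and the main theorems, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Nested L-tests

We observe $n$ independent copies of $X=(X_1,\dots,X_p)^\top$ and test
$$H_0:\ X_1,\dots,X_p\text{ are mutually independent.}$$
Throughout, $p\ge16$ and $\alpha\in(0,1/2)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

Let $R=(\rho_{ij})$ be a correlation matrix and $A=R-I\ne0$. The *graph* of $R$ joins $i$ and $j$ when $A_{ij}\neq0$. We say that $X$ has *Gaussian copula* $R$ if its coordinates are strictly increasing functions of those of a $N(0,R)$ vector.

A relabelling $g=(\pi,\varepsilon)$ consists of a permutation $\pi$ and signs $\varepsilon_i=\pm1$. It acts on matrices by
$$M^g_{ij}=\varepsilon_i\varepsilon_jM_{\pi(i)\pi(j)}.$$
Let $N_\alpha(R)$ be the least $n$ for which some test has level $\alpha$ under $N(0,I)$ and power at least $1-\alpha$ under $N(0,R^g)$ for all $g$. This oracle test may depend on $R$, knows the margins, and has unlimited computing time. By averaging over $g$, $N_\alpha(R)$ is also the least sample size with which a relabelling-invariant test can detect $R$. All the statistics $T_k$ are invariant.

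For a nonzero symmetric matrix $A$ with zero diagonal, put
$$\mu_i(\nu)=\frac1{\sqrt p}\sum_{j}\{\exp(\nu A_{ij}^2)-1\},\qquad \phi(x)=xe^{x^2}.$$
Define $n^*(A)$ as the unique $\nu>0$ that solves
$$\sum_{i=1}^p\phi(\mu_i(\nu))=\sqrt p.\tag{1}$$
The inner sum pools the evidence within a row, and the outer sum pools the rows. Increasing any $|A_{ij}|$ decreases $n^*(A)$.

### 2.1 The test

Let $m=\lfloor n/10\rfloor\ge1$. Form $5m$ disjoint pairs of observations. For each pair, record the vector $S\in\{\pm1\}^p$ of signs of the difference, breaking ties by independent fair coins. Divide these vectors into five batches of size $m$, and let
$$Z^{(b)}_{ij}=m^{-1/2}\sum_{S\text{ in batch }b}S_iS_j,\qquad i\ne j.$$
This is a scaled, incomplete Kendall's tau. For $k,\ell$ in the grid $\mathcal K=\{\lceil2^{-h}p\rceil:h=0,1,\dots\}$, proceed as follows, breaking ties at random.

1. In each row $i$, let $J_i$ index the $k$ largest $|Z^{(1)}_{ij}|$, $j\ne i$. If $k=p$, take all $j\ne i$.
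2. Let $\mathcal I$ index the $\ell$ largest row scores $U_i=\sum_{j\in J_i}Z^{(2)}_{ij}Z^{(3)}_{ij}$.
3. Compute $T_{k,\ell}=\sum_{i\in\mathcal I}\sum_{j\in J_i}Z^{(4)}_{ij}Z^{(5)}_{ij}$.

Put $w_1=1$ and $w_k=1+\log_2(p/k)$ for $k\ge2$. The *nested $L$-test* rejects when
$$T_{k,\ell}>w_kw_\ell\sqrt{32k\ell/\alpha}\quad\text{for some }k,\ell\in\mathcal K.\tag{2}$$
Sorting and cumulative sums compute it in $O(p^2(n+\log p))$ operations.

**Theorem 1.** *Under $H_0$, with arbitrary marginal distributions and any $n\ge10$, the test (2) rejects with probability at most $\alpha$.*

**Theorem 2.** *Suppose that $X$ has Gaussian copula $R$ with $\kappa^{-1}I\preceq R\preceq\kappa I$. There is a constant $C$, depending only on $\alpha$ and $\kappa$, such that the test (2) has power at least $1-\alpha$ whenever $n\ge Cn^*(R-I)$.*

Theorem 2 places no condition on the graph of $R$.

### 2.2 Lower bounds

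Let $r(A)$ denote the largest Euclidean norm of a row of $A$.

**Theorem 3.** *There are constants $c_\alpha>0$, depending only on $\alpha$, and $c_0>0$, absolute, for which the following hold.*

*(i) Suppose $R-I=A_1+\dots+A_t$, where each $A_a$ is a nonzero symmetric matrix with zero diagonal whose graph is a forest, and $\sum_ar(A_a)\le1/64$. Then*
$$N_\alpha(R)\ge c_\alpha\Big\{\sum_{a=1}^tn^*(A_a)^{-1/3}\Big\}^{-3}.$$

*(ii) Suppose the graph of $R$ is a union of $t$ forests and $\|R-I\|\le c_0(\log p)^{-3/2}$. Then $N_\alpha(R)\ge c_\alpha n^*(R-I)/t$.*

### 2.3 Instance optimality

Our main result combines the two bounds.

**Theorem 4.** *Suppose the graph of $R$ is a union of $t$ forests and $r(R-I)\le1/(64t)$. Then*
$$c_\alpha t^{-3}\,n^*(R-I)\le N_\alpha(R)\le C_\alpha\,n^*(R-I).$$
*Moreover, the nested $L$-test has power at least $1-\alpha$ against every distribution with Gaussian copula $R$ once $n\ge C_\alpha t^3N_\alpha(R)$. If instead $\|R-I\|\le c_0(\log p)^{-3/2}$, the same conclusions hold with $t$ in place of $t^3$. The constants depend only on $\alpha$.*

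The test knows nothing about $R$, $t$ or the margins. For fixed $t$, it is therefore also minimax up to a constant over every relabelling-invariant subclass of these matrices, simultaneously. Within the scope of the theorem, the order of $N_\alpha(R)$ depends only on the list of moduli in each row, and not on how the rows are connected.

**Remark 1.** The condition on $r$ is met by every sparse correlation matrix after a fixed amount of noise is added. Indeed, if the graph of $R_0$ is a union of $t$ forests, it is $2t$-colourable. Hence $\|R_0\|\le2t$ and $r(R_0-I)^2\le2t$, so $(1-\tau)I+\tau R_0$ qualifies for $0<\tau\le t^{-3/2}/100$.

Some restriction is necessary. If $X_1=(p-1)^{-1/2}\sum_{j\ge2}X_j$ with $X_2,\dots,X_p$ independent standard normal, one observation reveals an exact linear relation, although $n^*\asymp\sqrt{p\log p}$.

The dependence on $t$ cannot be removed by any test.

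**Theorem 5.** *Let $t\ge t_0(\alpha)$ and $p=(2t)^3$. Let $\mathcal R$ consist of the correlation matrices whose graph is a clique on $2t$ vertices, with all nonzero off-diagonal entries equal to $\pm\rho$. For all sufficiently small $\rho>0$, every $R\in\mathcal R$ satisfies*
$$N_\alpha(R)\le\frac{C_\alpha\log t}{t\rho^2},\qquad n^*(R-I)\asymp\frac{\log t}{\rho^2}.$$
*However, no level-$\alpha$ test with $n\le(\log t/t)^{1/2}\rho^{-2}$ has power at least $1-\alpha$ against $N(0,R)$ for all $R\in\mathcal R$.*

A clique on $2t$ vertices is a union of $t$ forests. Thus Theorem 3(ii) is sharp in $t$, and every test loses a factor of order at least $\sqrt{t/\log t}$ to the oracle at some such matrix.

## 3 Examples

**Stars.** Let the graph consist of $a$ disjoint stars with $b$ leaves each and entries $\pm\rho$, where $b\rho^2\le64^{-2}$. Put $u=e^{n^*\rho^2}-1$. Equation (1) reads
$$a\phi(bu/\sqrt p)+ab\,\phi(u/\sqrt p)=\sqrt p.$$
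By convexity the second term is at most the first. Since $\phi^{-1}(x)\asymp\sqrt{\log(1+x^2)}$, Theorem 4 gives, uniformly in $a$, $b$ and $p$,
$$N_\alpha(R)\asymp\frac1{\rho^2}\log\Big\{1+\frac{\sqrt{p\log(1+p/a^2)}}{b}\Big\}.\tag{3}$$
This is of order $\rho^{-2}\log p$ for a single pair, $\rho^{-2}$ for a perfect matching, and $\rho^{-2}\sqrt{\log p/p}$ for a spanning star.

**Decaying correlations.** Suppose the correlated variables form one block of consecutive indices, within which $|\rho_{i,i+1}|=\rho$ and $|\rho_{ij}|\le\rho|i-j|^{-\beta}$ for some $\beta>3/2$. Let $A_a$ contain the entries with $|i-j|=a$. Its graph is a forest, $r(A_a)\le\sqrt2\rho a^{-\beta}$, and $n^*(A_a)\ge a^{2\beta}n^*(A_1)$.

For $\rho$ below a constant depending on $\beta$, Theorems 2 and 3(i) show that the nested test is within a constant factor of the oracle. The graph here may be a large clique. This covers the geometrically decaying blocks simulated by Zhao and Ma (2026), when the decay ratio is small enough.

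**Comparison with ordinary $L$-tests.** Let $T_k$ be the sum of the $k$ largest values of $n\hat\rho_{ij}^2$, $i<j$, where $\hat\rho_{ij}$ is Pearson's correlation.

**Proposition 1.** *Let $X$ be Gaussian with $\rho_{1j}=\rho$ for $j\ge2$ and no other correlations. Suppose $n,p\to\infty$, $\log p=o(n^{1/3})$ and $(n+p)\rho^2\to0$. If $k$ is fixed, or $k=\lceil\gamma p(p-1)/2\rceil$ with $\gamma\in(0,1]$ fixed, then the test rejecting when $T_k$ exceeds its Gaussian null $(1-\alpha)$-quantile has power tending to $\alpha$.*

By (3), the nested test already succeeds when $n\rho^2\ge C\sqrt{\log p/p}$. These one-level tests therefore lose a factor of order at least $\sqrt{p/\log p}$.

## 4 Conclusion

For sparse correlation matrices within a fixed distance of the identity, the sample size needed to detect dependence is given by (1) up to a constant. One distribution-free test attains it. The test adapts to two sparsity levels: the number of relevant entries in a row, and the number of relevant rows.

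We have not optimized constants or run simulations, and sample splitting will cost power in small samples. Two questions remain open. The first is whether the bound on $r(R-I)$ can be replaced by a lower bound on the smallest eigenvalue of $R$. The second is the best factor achievable by a single test, which under the hypothesis of Theorem 3(ii) lies between the orders $\sqrt{t/\log t}$ and $t$.

## 5 Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. In Lemma 1 and Section 5.3 they may depend on $\kappa$.

### 5.1 Technical tools

We use Hoeffding's inequality and the following two standard facts (Boucheron et al., 2013). If $W$ is standard Gaussian and $h$ is $L$-Lipschitz, then $\mathrm Ee^{h(W)-\mathrm Eh(W)}\le e^{L^2/2}$ and $\operatorname{var}h(W)\le\mathrm E|\nabla h(W)|^2$.

**Lemma 1.** *Under the assumptions of Theorem 2, let $Z$ and $Z'$ come from different batches, and put $\theta_{ij}=\mathrm EZ_{ij}=(2/\pi)\sqrt m\arcsin\rho_{ij}$.*

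*(i) $\mathrm P(|Z_{ij}-\theta_{ij}|>u)\le2e^{-u^2/2}$.*

*(ii) If $i\notin J$, $|J|\le k$ and $y=\sum_{j\in J}\theta_{ij}^2$, then with probability at least $1-6e^{-x}$,*
$$\Big|\sum_{j\in J}Z_{ij}Z'_{ij}-y\Big|\le y/2+C(\sqrt{kx}+x).$$

*(iii) For any set $E$ of ordered pairs of distinct indices, $\sum_EZ_{ij}Z'_{ij}$ has mean $Y=\sum_E\theta_{ij}^2$ and variance at most $C(Y+|E|)$.*

*Proof.* The vector $S$ is distributed as the sign of a $N(0,R)$ vector. This gives the formula for $\theta_{ij}$, and (i) is Hoeffding's inequality.

Following Barber and Kolar (2018), write this Gaussian vector as $W$ plus an independent $N(0,\kappa^{-1}I)$ vector. Given $W$, the $S_i$ are independent with means $\eta_i=2\Phi(\sqrt\kappa W_i)-1$, where $\Phi$ is the standard normal distribution function. Each $\eta_i$ is centred and $\sqrt\kappa$-Lipschitz in $W_i$. Hoeffding's lemma and Gaussian concentration give
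$$\mathrm Ee^{b^\top S}\le e^{\kappa^2|b|^2}.$$

Since $|S_i\,b^\top S_J|=|b^\top S_J|$, the variable $S_i\,b^\top S_J$ is subgaussian with norm at most $C|b|$. Centring and summing over the batch shows that $\xi=(Z_{ij}-\theta_{ij})_{j\in J}$ satisfies $\mathrm Ee^{b^\top\xi}\le e^{\sigma^2|b|^2/2}$ with $\sigma\le C$. For an independent copy $\xi'$ and a standard Gaussian vector $G$,
$$\mathrm Ee^{\lambda\xi^\top\xi'}\le\mathrm Ee^{\lambda^2\sigma^2|\xi|^2/2}=\mathrm Ee^{\lambda\sigma\xi^\top G}\le(1-\lambda^2\sigma^4)^{-k/2},\qquad|\lambda|\sigma^2<1.$$
Thus $|\xi^\top\xi'|\le C(\sqrt{kx}+x)$ except with probability $2e^{-x}$. Each of the two linear terms is at most $\sigma\sqrt{2yx}\le y/4+Cx$ in modulus, except with probability $2e^{-x}$. This proves (ii).

For symmetric $B$ with zero diagonal, $\mathrm E(S^\top BS\mid W)=\eta^\top B\eta$ and
$$\operatorname{var}(S^\top BS\mid W)\le4|B\eta|^2+2\|B\|_F^2,\qquad\operatorname{var}(\eta^\top B\eta)\le4\kappa^2\mathrm E|B\eta|^2.$$
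Also $\mathrm E|B\eta|^2\le\mathrm E|BS|^2\le C\|B\|_F^2$. Hence the covariance matrix $\Gamma$ of $(Z_{ij})_E$ has $\|\Gamma\|\le C$. The variance in (iii) equals $2\theta_E^\top\Gamma\theta_E+\operatorname{tr}\Gamma^2$, which proves the claim. ∎

**Lemma 2.** *Let $x_{ij}=n^*(A)A_{ij}^2$. Then $x_{ij}\le\log p$ and $\sum_jx_{ij}\le\sqrt{p\log p}$. Moreover, there are integers $s,q\ge0$ such that, with*
$$y_i=\sum_jx_{ij}1(x_{ij}\ge s),\qquad I^*=\{i:y_i\ge6^{-s-1}\sqrt{pq}\},$$
*we have $\sum_{i\in I^*}y_i\ge6^{-s-q-2}p$.*

*Proof.* Write $\mu_i=\mu_i(n^*(A))$. By (1), $\phi(\mu_i)\le\sqrt p$, so $\mu_i\le\sqrt{\log p}$. This gives the first two claims.

Let $\nu_i(s)=6^{s+1}p^{-1/2}\sum_jx_{ij}1(x_{ij}\ge s)$. Since $e^x-1\le xe^x$ and $2e\le6$, we have $\mu_i\le\sum_{s\ge0}2^{-s-1}\nu_i(s)$. By Jensen's inequality and (1), some $s$ has $\sum_i\phi(\nu_i(s))\ge\sqrt p$.

Similarly, $\phi(\nu)\le\sum_{q\ge0}2^{-q-1}6^{q+1}\nu1(\nu^2\ge q)$. Hence some $q$ has $\sum_i\nu_i(s)1(\nu_i(s)^2\ge q)\ge6^{-q-1}\sqrt p$, which is the last claim. ∎

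In the next three lemmas, $g=(\pi,\varepsilon)$ is a uniformly random relabelling. For a $p\times p$ matrix $F$, put
$$\Delta_F=\det\{I-F(F^g)^\top\}.$$

**Lemma 3.** *Suppose $R-I=\sum_b(E_b+E_b^\top)$. Let $\omega_b>0$ sum to one, and suppose that $F_b=2E_b/\omega_b$ satisfies $\|F_b\|\le1/2$. If*
$$\max_b\mathrm E\Delta_{F_b}^{-n/\omega_b}<1+4(1-2\alpha)^2,$$
*then $N_\alpha(R)>n$.*

*Proof.* Given $g$, let $(V_b,V_b')$ be independent centred Gaussian vectors in $\mathbb R^{2p}$, with identity marginal covariances and cross-covariance $F_b^g$. Then
$$\sum_b\sqrt{\omega_b/2}\,(V_b+V_b')\sim N(0,R^g).$$
When all cross-covariances are zero, the same sum is $N(0,I)$. It therefore suffices to bound the total variation distance when $n$ copies of all these vectors are observed.

For symmetric $B,B'$ of norm less than one, a Gaussian integral shows that the likelihood ratios of $N(0,I+B)$ and $N(0,I+B')$ have null inner product
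$$\det(I-BB')^{-1/2}.\tag{4}$$
For cross-covariances $F$ and $F'$, this equals $\det(I-FF'^\top)^{-1}$. By invariance and Hölder's inequality, the chi-square divergence of the mixture over $g$ satisfies
$$1+\chi^2=\mathrm E\prod_b\Delta_{F_b}^{-n}\le\max_b\mathrm E\Delta_{F_b}^{-n/\omega_b}.$$
The total variation distance is at most $\sqrt{\chi^2}/2<1-2\alpha$, so no test has both errors at most $\alpha$. ∎

Put $f(x)=\cosh x-1$. Comparing power series gives
$$f(\tau x)\le\tau^2f(x)\ \ (|\tau|\le1),\qquad f(xy)\le(e^{x^2}-1)(e^{y^2}-1).\tag{5}$$

We shall build $\Delta_F$ one column at a time. For a set $J$ with coordinate projection $P_J$, let $\Delta(J)=\det\{I-FP_J(F^g)^\top\}$. To *reveal* an index $i$ is to condition on $(\pi(i),\varepsilon_i)$.

**Lemma 4.** *Let $\|F\|\le1/2$ and $d\ge1$. Suppose a set $V$ with $|V|\le3p/4$ has been revealed. Let $J\subset V$ and $j\notin V$, and suppose the columns of $F$ indexed by $J\cup\{j\}$ are supported in $V$. Define*
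$$z=\{I-FP_J(F^g)^\top\}^{-1}F_{\cdot j},\qquad v(y)=\sum_i\varepsilon_iF_{\pi(i)y}z_i.$$
*Then $\Delta(J)$, $z$ and $v$ are determined by the revealed values, and conditionally on these values,*
$$\mathrm E\Big\{\frac{\Delta(J\cup\{j\})}{\Delta(J)}\Big\}^{-d}\le1+\frac4p\sum_{y=1}^pf(3d\,v(y)).$$
*Moreover,*
$$z=F_{\cdot j}+FP_J(F^g)^\top z,\qquad|z|\le\tfrac43|F_{\cdot j}|,\qquad|(F^g)^\top z|\le\tfrac43|(F^g)^\top F_{\cdot j}|.\tag{6}$$

*Proof.* The matrix $FP_J(F^g)^\top$ has norm at most $1/4$, and its rows outside $V$ vanish. So $z$ is supported in $V$, and both $z$ and $\Delta(J)$ depend only on the $V\times V$ block, which is revealed. The identity in (6) restates the definition of $z$. The inequalities follow from it, the second after multiplying by $(F^g)^\top$.

By the matrix determinant lemma, the ratio equals $1-\varepsilon_jv(\pi(j))$, and $|v(y)|\le|z|/2\le1/3$. For $|v|\le1/3$ and $u=\operatorname{artanh}v$,
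$$\tfrac12\{(1-v)^{-d}+(1+v)^{-d}\}=(\cosh u)^d\cosh(du)\le\cosh(2du)\le\cosh(3dv).$$
Finally, $\pi(j)$ is uniform on at least $p/4$ labels and independent of $\varepsilon_j$. ∎

**Lemma 5.** *Suppose $\sum_i\phi(\mu_i)=\sqrt p$, $0\le a_i\le\delta\mu_i$ and $0\le\beta\delta^2\le1$. Then $\mathrm E\exp(\beta\sum_ia_ia_{\pi(i)})\le\exp(e\beta\delta^2)$.*

*Proof.* Let $b_{iy}=e^{\beta a_ia_y}-1$. Then $b_{iy}\le\beta\delta^2\mu_i\mu_ye^{\mu_i\mu_y}\le\beta\delta^2\phi(\mu_i)\phi(\mu_y)$. The probability that $\pi$ takes prescribed values at $h$ indices is at most $(p-h)!/p!\le(e/p)^h$. Expanding the product therefore gives
$$\mathrm E\prod_i(1+b_{i\pi(i)})\le\exp\Big(\frac ep\sum_{i,y}b_{iy}\Big)\le\exp(e\beta\delta^2).\qquad∎$$

### 5.2 Proof of Theorem 1

Under $H_0$ all the signs are independent and uniform, so the $Z^{(b)}_{ij}$ with $i<j$ are orthonormal. Condition on the first three batches. The statistic $T_{k,\ell}$ has at most $k\ell$ terms, and each unordered pair occurs at most twice. Hence $\mathrm ET_{k,\ell}^2\le2k\ell$.

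If $k=\lceil2^{-h}p\rceil\ge2$, then $w_k\ge\max(h,1)$. Thus $\sum_{\mathcal K}w_k^{-2}\le2+\pi^2/6<4$. Chebyshev's inequality and a union bound complete the proof. ∎

### 5.3 Proof of Theorem 2

Write $n^*=n^*(R-I)$ and $K=m/(3n^*)$. Since $\sum_jA_{ij}^2\le\kappa$, substitution in (1) gives $n^*\ge1/(5\kappa)$. So $K$ is as large as we wish when the constant in the theorem is large. Below, $o(1)$ refers to $K\to\infty$, uniformly in $p$ and $R$.

Take $x_{ij},s,q,y_i,I^*$ from Lemma 2. Note that $\theta_{ij}^2\ge Kx_{ij}$. Define the selected signal by
$$\hat y_i=\sum_{j\in J_i}\theta_{ij}^2,\qquad Y=\sum_{i\in\mathcal I}\hat y_i.$$
We shall find a deterministic pair $(k,\ell)$ such that, with probability $1-o(1)$,
$$Y\ge cK^{3/4}w_kw_\ell\sqrt{k\ell}.\tag{7}$$
Conditionally on the first three batches, Lemma 1(iii) then gives $T_{k,\ell}\ge Y/2$ with probability $1-o(1)$, and the test rejects. Put $L=\log_2p$.

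*Step 1: one large entry.* Suppose $s>L/32$, and take $k=\ell=1$. Some $x_{ij}$ is at least $s$, so $\theta^*=\max|\theta_{ij}|\ge(KL/32)^{1/2}$.

By Lemma 1(i), with probability $1-o(1)$ all entries in the first three batches are within $0.05\theta^*$ of their means. The row containing $\theta^*$ then selects an entry with $|\theta_{ij}|\ge0.9\theta^*$, and its score is at least $(0.85\theta^*)^2$. The top row must therefore have selected an entry with $|\theta_{ij}|\ge0.8\theta^*$. This proves (7).

From now on assume $s\le L/32$, and take $k=\lceil2^{-8s}p\rceil$. Then $k\ge p^{3/4}$, and
$$y_i\le k,\qquad L\le k,\qquad w_k\sqrt k\le C6^{-s}\sqrt p.\tag{8}$$

*Step 2: selection within a row.* We claim that, uniformly in $i$,
$$\mathrm P(\hat y_i<Ky_i/8)=o(1).\tag{9}$$
This is immediate for $s=0$, when the whole row is selected.

For $s\ge1$, call $j$ *strong* if $x_{ij}\ge s$, and *noisy* if $|Z^{(1)}_{ij}-\theta_{ij}|>\sqrt{Ks}/4$. Each $j$ is noisy with probability at most $2e^{-Ks/32}$. By Markov's inequality, except with probability $4(2^{8s}+1)e^{-Ks/32}=o(1)$, at most $k/2$ indices are noisy and the noisy strong indices carry at most half of $y_i$.

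On this event, if $J_i$ contains every strong index that is not noisy, then $\hat y_i\ge Ky_i/2$. Otherwise every $j\in J_i$ has $|Z^{(1)}_{ij}|\ge\frac34\sqrt{Ks}$. At least $k/2$ of these are not noisy and so have $\theta_{ij}^2\ge K/4$. Thus $\hat y_i\ge Kk/8\ge Ky_i/8$, which proves (9).

*Step 3: many rows.* If $q=0$, take $\ell=p$. By (9) and Markov's inequality, with probability $1-o(1)$,
$$Y\ge\frac K{16}\sum_iy_i\ge cK6^{-s}p.$$
Now (7) follows from (8).

*Step 4: selection of rows.* Suppose $q\ge1$, and put $q'=\min(q,L)$. Take $\ell=\lceil2^{-8q}p\rceil$ if $q\le L/16$, and $\ell=1$ otherwise. In both cases $\ell\ge2^{-16q'}p$. Put
$$\lambda=K^{3/4}6^{-s}\sqrt{pq'},\qquad x=K^{1/2}q'.$$
By (8), $\sqrt{kx}+x=o(\lambda)$.

Call row $i$ *accurate* if $|U_i-\hat y_i|\le\hat y_i/2+\lambda/4$. By Lemma 1(ii), applied conditionally on the first batch, a row is inaccurate with probability at most $6e^{-x}$. Since $pe^{-x}=o(\ell)$, at most $\ell/2$ rows are inaccurate with probability $1-o(1)$.

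Call $i\in I^*$ *good* if it is accurate and $\hat y_i\ge Ky_i/8$. For large $K$, every good row has $U_i\ge\lambda$. By (9) and Markov's inequality, good rows carry at least half of $\sum_{I^*}y_i$ with probability $1-o(1)$. We work on the intersection of these two events.

If $\mathcal I$ contains all good rows, then
$$Y\ge\frac K{16}\sum_{I^*}y_i\ge cK6^{-s}\max(6^{-q}p,\sqrt p).$$
Either $\ell=1$ or $w_\ell\sqrt\ell\le C6^{-q}\sqrt p$, so (7) holds.

Otherwise every selected row has $U_i\ge\lambda$. At least $\ell/2$ of them are accurate and so have $\hat y_i\ge\lambda/2$. Hence $Y\ge\ell\lambda/4$. Either $\ell=1$ or $\ell\ge\sqrt p$, so $w_\ell\le C\sqrt\ell$, and (7) holds again. ∎

### 5.4 Proof of Theorem 3 (i)

*Step 1: a star forest.* Let $\|F\|\le1/2$ and $d\ge1$. Suppose each column of $F$ has at most one nonzero entry. Call the indices of nonzero rows *centres* and those of nonzero columns *leaves*. Assume these two sets are disjoint and have at most $3p/4$ elements in total. We claim that
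$$\mathrm E\Delta_F^{-d}\le\mathrm E\exp\Big(4\sum_ha_ha_{\pi(h)}\Big),\qquad a_h=\frac1{\sqrt p}\sum_j(e^{4dF_{hj}^2}-1).\tag{10}$$

Let $s_h\le1/4$ be the squared norm of row $h$. Reveal all centres first. Then reveal the leaves centre by centre, taking the centres $h$ in increasing order of $s_ha_{\pi(h)}$. This choice of order is what controls the interaction between different stars.

Consider a leaf $j$ of centre $h$, and let $J$ be the set of earlier leaves. In Lemma 4 write $z=F_{hj}\zeta$, and put $w=(F^g)^\top\zeta$. With $e_h$ the $h$th coordinate vector, (6) gives
$$\zeta=e_h+FP_Jw,\qquad|\zeta|\le\tfrac43,\qquad|w|^2\le\tfrac{16}9s_{\pi(h)}.$$
The rows of $F$ have disjoint supports. Also, $(FP_Jw)_i$ vanishes unless $i$ equals or precedes $h$ in our order. The Cauchy–Schwarz inequality in each row gives
$$\sum_ia_{\pi(i)}(FP_Jw)_i^2\le s_ha_{\pi(h)}|w|^2\le a_{\pi(h)}/9.$$
By the triangle inequality, $\sum_ia_{\pi(i)}\zeta_i^2\le\frac{16}9a_{\pi(h)}$.

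For each $y$, the sum defining $v(y)$ has at most one nonzero term. Hence, by (5),
$$\sum_yf(3d\,v(y))\le\sum_i\Big(\frac{3\zeta_i}4\Big)^2\sum_yf(4dF_{hj}F_{\pi(i)y})\le(e^{4dF_{hj}^2}-1)\sqrt p\,a_{\pi(h)}.$$
The right side depends only on the values revealed at the centres. Applying Lemma 4 to each leaf in turn proves (10).

*Step 2: decomposition.* Root each tree of $A_a$, and split its edges by the parity of the depth of the parent. This gives two star forests. Split each into four groups of at most $\lceil p/4\rceil$ edges. Then
$$A_a=\sum_{b=1}^8(E_{ab}+E_{ab}^\top),$$
where each $E_{ab}$ has the support pattern of Step 1 and $\|E_{ab}\|\le r(A_a)$.

Put $\Theta=\sum_an^*(A_a)^{-1/3}$, and give $E_{ab}$ the weight
$$\omega_{ab}=\frac1{16}\Big\{\frac{r(A_a)}{\sum_{a'}r(A_{a'})}+\frac{n^*(A_a)^{-1/3}}{\Theta}\Big\}.$$
These weights sum to one. The matrix $F=2E_{ab}/\omega_{ab}$ satisfies $\|F\|\le32\sum_{a'}r(A_{a'})\le1/2$. With $d=n/\omega_{ab}$ and $\delta=2^{16}n\Theta^3$,
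$$4dF_{hj}^2=16n(E_{ab})_{hj}^2/\omega_{ab}^3\le\delta\,n^*(A_a)(A_a)_{hj}^2.$$

If $\delta\le1/2$, convexity gives $a_h\le\delta\mu_h$, where $\mu_h$ is computed for $A_a$ at $\nu=n^*(A_a)$. By (10) and Lemma 5, $\mathrm E\Delta_F^{-d}\le\exp(4e\delta^2)$. Lemma 3 now gives $N_\alpha(R)>n$ whenever $\delta$ is below a constant depending on $\alpha$. ∎

### 5.5 Proof of Theorem 3 (ii)

Every subgraph has a vertex of degree less than $2t$. So we may order the variables so that each has at most $2t$ earlier neighbours. Let $E$ be the strictly upper triangular part of $A=R-I$. Repeated bisection writes $E$ as a sum of $\lceil\log_2p\rceil$ matrices, each a direct sum of submatrices of $A$. Hence $\|E\|\le\lceil\log_2p\rceil\|A\|$.

Divide the indices into three intervals of size at most $\lceil p/3\rceil$. This splits $E$ into six blocks, each involving at most $3p/4$ indices. We apply Lemma 3 with weights $1/6$. Let $F$ be $12$ times one block. For small $c_0$, $\|F\|^2\le1/(4\log p)$.

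Put $d=12n$ and $\delta=12^4nt/n^*(A)$, and assume $\delta\le1$. Let $\gamma$ be the largest squared column norm of $F$. By Lemma 2, $\gamma\le288\,t\log p/n^*(A)$. Therefore $d\gamma\|F\|^2\le1$.

Reveal the indices of the block in increasing order. Since $F$ is strictly upper triangular, Lemma 4 applies at each index $j$, with $J=V$ the set of earlier indices of the block. Put $v^0(y)=\sum_i\varepsilon_iF_{\pi(i)y}F_{ij}$. Up to signs and order, $v$ and $v^0$ are the vectors $(F^g)^\top z$ and $(F^g)^\top F_{\cdot j}$. So (6) gives
$$|v-v^0|\le|v^0|/3,\qquad\max_y|v(y)-v^0(y)|\le\tfrac43\gamma\|F\|^2\le\frac4{3d}.$$
We have $x^2/2\le f(x)$ for all $x$, and $f(x)\le Cx^2$ for $|x|\le8$. Together with convexity, this yields
$$\sum_yf(3d\,v(y))\le\frac12\sum_yf(6d\,v^0(y))+\frac12\sum_yf\big(6d\{v(y)-v^0(y)\}\big)\le C\sum_yf(6d\,v^0(y)).$$

Let $u_{ij}=\exp(12dtF_{ij}^2)-1$ and $a_i=p^{-1/2}\sum_ju_{ij}$. Each $v^0(y)$ has at most $2t$ nonzero terms, so convexity and (5) give
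$$f(6d\,v^0(y))\le\sum_iu_{ij}u_{\pi(i)y}.$$
The conditional expectation in Lemma 4 is thus at most $\exp(Cp^{-1/2}\sum_iu_{ij}a_{\pi(i)})$. This quantity is known before $j$ is revealed. Multiplying over $j$, we obtain
$$\mathrm E\Big\{\Delta_F^{-d}\exp\Big(-C\sum_ia_ia_{\pi(i)}\Big)\Big\}\le1.$$

Now $a_i\le\delta\mu_i(n^*(A))$. For small $\delta$, the Cauchy–Schwarz inequality and Lemma 5 give
$$(\mathrm E\Delta_F^{-6n})^2\le\mathrm E\exp\Big(C\sum_ia_ia_{\pi(i)}\Big)\le e^{C\delta^2}.$$
Lemma 3 completes the proof. ∎

### 5.6 Proof of Theorem 4

Assign each edge to one of the $t$ forests, and discard empty forests. This gives $R-I=\sum_aA_a$ with $r(A_a)\le1/(64t)$ and $n^*(A_a)\ge n^*(R-I)$. Theorem 3(i) yields the lower bound.

A forest is a union of two star forests, so $\|A_a\|\le2r(A_a)$ and $\|R-I\|\le1/32$. Theorem 2 therefore applies with $\kappa=2$ to every $R^g$. Together with Theorem 1 and $n^*(R-I)\ge1/10$, it gives the upper bound and the power statement. The last assertion follows in the same way from Theorem 3(ii). ∎

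### 5.7 Proof of Theorem 5

Put $k=2t$. Equation (1) reads $\phi\{(k-1)(e^{n^*\rho^2}-1)/\sqrt p\}=\sqrt k$. This gives $n^*\rho^2\asymp\log t$. In what follows, $t$ is fixed and $\rho\to0$.

*The oracle.* Take $n=\lceil\theta^2/\rho^2\rceil$ with $\theta^2=C_\alpha\log t/t$. For $i<j$, sum the products $X_iX_j$ over the sample and divide by $\sqrt n$. These statistics converge jointly to independent normal variables with unit variance. Their means are $\pm\theta$ on the edges of the clique and zero elsewhere.

The known sign pattern has at most $(2p)^k$ relabellings. For each, form the signed sum over its edges, divided by $\binom k2^{1/2}$. In the limit under the null, all these sums are below
$$\{2k\log(2p)+2\log(2/\alpha)\}^{1/2}$$
with probability at least $1-\alpha/2$. Under the alternative, the correct sum has unit variance and mean $\theta\binom k2^{1/2}\ge(C_\alpha t\log t)^{1/2}$. For large $C_\alpha$, the maximum gives the required test.

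*A single test.* Take $\theta^2=(\log t/t)^{1/2}$ and $n=\lfloor\theta^2/\rho^2\rfloor$, and draw $R$ uniformly from $\mathcal R$. Let $H$ be the number of vertices shared by two independent cliques. By (4), and since the edge signs are independent,
$$1+\chi^2\to\mathrm E(\cosh\theta^2)^{H(H-1)/2}\le\mathrm Ee^{k\theta^4H/4}\le\exp\Big(\frac{k^2}pe^{k\theta^4/4}\Big)=\exp\Big(\frac1{2\sqrt t}\Big).$$
The second inequality bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963). For large $t$, the total variation distance is below $1-2\alpha$. Smaller sample sizes can only decrease it. ∎

### 5.8 Proof of Proposition 1

Couple the alternative with a standard Gaussian vector $G$ by setting $X_j=G_j$ for $j\ge2$ and
$$X_1=\{1-(p-1)\rho^2\}^{1/2}G_1+\rho\sum_{j\ge2}G_j.$$
Only correlations involving the first variable differ between the two samples. Let $W_j$ and $W_j^0$ be $\sqrt n$ times the sample covariance of variables $1$ and $j$ in these samples. Then
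$$\mathrm E(W_j^0)^2\le1,\qquad\mathrm E(W_j-W_j^0)^2\le C(n+p)\rho^2\to0.$$

All sample variances tend to one uniformly in probability. Hence the values $n\hat\rho_{1j}^2$ change by $o_P(p)$ in total, and so does $T_k$. For $k=\lceil\gamma p(p-1)/2\rceil$, the centred null statistic divided by $p$ has a nondegenerate normal limit (Zhao and Ma, 2026, Theorem 3). This proves the claim for proportional $k$.

Given the observations of variable $j$, both $W_j$ and $W_j^0$ are Gaussian, with mean $o_P(1)$ and variance $1+o_P(1)$, uniformly in $j$. So $\max_jn\hat\rho_{1j}^2\le3\log p$ in both samples with probability tending to one. For fixed $k$, the $k$th largest of the remaining values is $(4+o_P(1))\log p$ (Zhao and Ma, 2026, Theorem 1). The two versions of $T_k$ therefore coincide with probability tending to one. ∎
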